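# Generative Variable Selection under Informative Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative networks have been proposed for selecting the predictors of a censored survival time, with guarantees that require noninformative censoring. We remove this requirement when the event and censoring times are the two outputs of a ReLU network with $K$ hidden units and Gaussian noise. The two times may share the noise, and no copula, instrument or injectivity is assumed. Our main result is a Łojasiewicz-type inequality: the distribution of a predictor's effect on the event time, among uncensored subjects, is a Hölder continuous function of the distribution of the observed data. For any design with bounded conditional densities, variables with effect size at least $\delta$ are then selected exactly from $\delta^{-O_K(1)}s\log p$ observations, where $s$ of the $p$ predictors enter the network. We show that the exponent must grow with $K$. For Gaussian predictors with known covariance, sparsity is unnecessary and selection splits into $p$ univariate problems. The proof rests on the fact that the normal distribution function is not elementary.

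## 1 Introduction

A basic question in survival analysis is which of many predictors $X$ bear on an event time $T$. Usually $T$ is censored by a second time $C$, and most selection methods take the two to be independent, at least given $X$. This fails when unrecorded factors drive both the event and dropout. Barring ties, any distribution of the observed data can also be produced by conditionally independent censoring (Tsiatis, 1975). Without a model, the data therefore cannot separate a predictor that changes the event time from one that changes only whose event is seen.

Wang, Huang and Ma (2024) proposed to select variables by fitting a penalized conditional generator, and handled censoring with Kaplan–Meier weights. Their theory takes $T$ and $C$ to be independent, although their simulated censoring times depend on the predictors. It also needs $p=o(\log^c n)$ with $c<1$, and it assumes a Łojasiewicz inequality of the kind used by Dinh and Ho (2020). Reweighting cannot repair dependent censoring. For example, let $X_1,Z$ be independent standard normals, $T=Z$ and $C=2Z+X_1$. Every uncensored time is at least $-X_1$, so $X_1$ looks important under any weights, yet it is independent of $T$.

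Identification under dependent censoring has been obtained from several kinds of structure. Nádas (1971) and Basu and Ghosh (1978) treated jointly normal times. For the related problem of nonignorable missingness, Heckman (1979) treated normal linear models, and Miao, Ding and Geng (2016) treated normal mixtures. Other work uses a known or parametric copula (Zheng and Klein, 1995; Czado and Van Keilegom, 2023), also for gene selection (Emura and Chen, 2016), or restricts how the covariates enter (Heckman and Honoré, 1989; Shih, Lo and Wilke, 2026).

On the network side, Kivva et al. (2022) identified piecewise affine generators under a weak injectivity condition. That condition generally fails when many noise coordinates produce one time. Chen, Klivans and Meka (2020) and Damian, Lee and Bruna (2025) recovered the relevant directions of ReLU networks by iterative spectral methods, when the inputs are Gaussian and observed.

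This paper asks what happens if the generator produces both times. Such models approximate any joint conditional distribution of $(T,C)$ as the network grows, so one might expect the obstruction of Tsiatis to persist. We show that, for variable selection, it disappears at every finite size.

- The effect of each predictor among uncensored subjects is identified, with a Hölder modulus free of the predictor and noise dimensions (Theorem 1).
- A penalized generator selects the important variables exactly when $s\log p=o(n)$ and the signal is fixed (Theorem 2).
- The polynomial dependence on the signal strength must have a degree that grows with the network size (Theorem 3).
- For Gaussian predictors, each variable can be examined on its own, with no sparsity or marginal signal condition (Theorem 4).

To our knowledge, these are the first selection guarantees under informative censoring for a family of models that is dense among all event and censoring mechanisms.

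## 2 Methods

We observe $n$ independent copies of $(X,Y,\Delta)$, where $X\in\mathbb R^p$, $Y=\min(T,C)$ and $\Delta=1\{T\le C\}$. Times are recorded on any known monotone scale, such as the logarithmic one. The model is
$$
(T,C)=g^*(X,Z),\qquad Z\sim N(0,I_m)\text{ independent of }X, \tag{1}
$$
with $g^*$ in the network class $\mathcal G_K$ of Section 2.2. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 2.1 Penalized joint generator

**Stage 1.** Draw independent $Z_i,Z_i'\sim N(0,I_{K+2})$. For a candidate $g=(g_T,g_C)$, let $T_i^g$ and $\Delta_i^g$ be the event time and event indicator generated from $(X_i,Z_i)$. Let $T_i'^g$ and $\Delta_i'^g$ be those generated from $(X_i,Z_i')$. With $\kappa=\varphi*\varphi$, put
$$
l(g)=\frac1n\sum_{i=1}^n\Big\{\Delta_i^g\Delta_i'^g\,\kappa(T_i^g-T_i'^g)-2\Delta_i\Delta_i^g\,\kappa(Y_i-T_i^g)\Big\}. \tag{2}
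$$
Let $k(g)$ be the number of predictors with a nonzero outgoing weight, or one if there are none. Let $\hat g$ minimize
$$
l(g)+\lambda_n\sqrt{k(g)}
$$
over $\mathcal G_K$, up to an error $\lambda_n/2$.

*Rationale.* Criterion (2) is a kernel score (Gneiting and Raftery, 2007; Alquier and Gerber, 2024). It compares the data with generated data that the generator itself has censored. Define
$$
h_g(t\mid x)=\mathbb E\{\Delta^g\varphi(t-T^g)\mid X=x\},\qquad
\rho(g,\tilde g)^2=\mathbb E\int\{h_g(t\mid X)-h_{\tilde g}(t\mid X)\}^2\,dt .
$$
Expanding the square gives
$$
\mathbb E\,l(g)-\mathbb E\,l(g^*)=\rho(g,g^*)^2 . \tag{3}
$$

**Stage 2.** A predictor used by $\hat g$ may act on censoring alone, so selection is based on the fitted effects. Write $\partial_j=\partial/\partial x_j$ and set
$$
\hat\mu_j(\cdot)=\frac1n\sum_{i=1}^n\Delta_i^{\hat g}\,1\{\partial_j\hat g_T(X_i,Z_i)\in\cdot\},\qquad
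\hat\theta_j=\int\min(|u|,1)\,\hat\mu_j(du).
$$
For a signal level $\delta$, the selected set is $\hat S=\{j:\hat\theta_j>\delta/2\}$.

**Remark 1.** The values of censored times are never used. The results therefore also cover competing risks and responses that are missing not at random.

### 2.2 Implementation

A network has at most $K$ ordered hidden units. Each applies $u\mapsto\max(u,0)$ to an affine function of $(x,z)$ and the earlier units. The outputs $g_T,g_C$ are affine in $(x,z)$ and all the units. Depth, biases and skip connections are unrestricted. The class $\mathcal G_K$ consists of the networks for which $g_T$ is 1-Lipschitz. Any other known Lipschitz bound is handled by rescaling time, and no bound is placed on $g_C$ or on individual weights.

A network uses $z$ through at most $K+2$ linear forms. By rotation invariance, noise dimension $K+2$ therefore suffices, whatever $m$ is in (1).

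We also use a larger class. A *tree generator* is a binary tree of depth at most $K+1$ in which each node tests whether an affine function of $(x,z)$ is positive. Each leaf is either marked censored or carries an affine event time whose gradient has norm at most one. Derivatives are read from the current leaf.

Every $g\in\mathcal G_K$ yields a tree generator: test the hidden units in order, and then test $g_T-g_C$. Given the earlier answers, each test is affine. Leaves with empty interior have probability zero under our design condition and may be marked censored.

## 3 Statistical Properties

The conditions are stated in Appendix A.1. Condition 1 is model (1). Condition 2 bounds $\mathbb E|X_j|$ and the conditional density of each $X_j$ by $B$. Condition 3 is the signal condition. The letter $M$ denotes constants that depend only on $K$ and may change from line to line, and $\lesssim$ hides such a constant.

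### 3.1 Definition of importance

Following Wang, Huang and Ma (2024), we call $X_j$ *unimportant* if $T$ and $X_j$ are conditionally independent given the remaining predictors $X_{-j}$. Let $S^*$ be the set of important indices.

The individual effect of $X_j$ is $\partial_jT=\partial_jg_T^*(X,Z)$. Its distribution on the uncensored event, and its size, are
$$
\mu_j=\Pr(\partial_jT\in\cdot\,,\ \Delta=1),\qquad \theta_j=\mathbb E(\Delta\,|\partial_jT|).
$$
Condition 3 asks that $\theta_j\ge\delta$ for $j\in S^*$. For any generator $g$, let
$$
\mu_j^g(x)=\Pr\{\partial_jg_T(x,Z)\in\cdot\,,\ \Delta^g=1\mid X=x\}.
$$
For a signed measure $\nu$, let $\|\nu\|_{BL}$ be the supremum of $\int w\,d\nu$ over 1-Lipschitz functions $w$ with $|w|\le1$.

### 3.2 Connection between the important variables and the observed distribution

The effects describe the latent mechanism, whereas $\rho$ depends only on observable distributions. The next inequality links them.

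**Theorem 1.** *There is a constant $a\ge1$, depending only on $K$, with the following property. Under Condition 2, any two tree generators $g,\tilde g$, and in particular any two networks in $\mathcal G_K$, satisfy*
$$
\max_{1\le j\le p}\ \mathbb E\big\|\mu_j^g(X)-\mu_j^{\tilde g}(X)\big\|_{BL}\ \lesssim\ B\,\rho(g,\tilde g)^{1/a}.
$$

The idea is as follows. Each leaf contributes to $h_g$ a normal density multiplied by the Gaussian measure of a polyhedron. The density records the effect on that leaf. Censoring changes only the polyhedron. Along a line, the measure of the polyhedron is a combination of iterated integrals of normal densities, and such integrals are linearly independent over the exponentials that occur. Hence censoring can neither imitate nor cancel an effect. Hilbert's Nullstellensatz turns this exact statement into an inequality. The use of polynomial ideals to quantify identifiability follows Belkin and Sinha (2015).

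**Corollary 1.** *Under Conditions 1–2, the distribution of $(X,Y,\Delta)$ determines every $\mu_j$. If $X_j$ is unimportant, then $\partial_jT=0$ almost surely. If Condition 3 also holds, then $S^*=\{j:\theta_j>0\}$.*

The second assertion is false for general smooth generators. The time $T=Z_1\cos X_1+Z_2\sin X_1$ is independent of $X_1$, although its derivative in $X_1$ is not zero.

### 3.3 Convergence rate

**Theorem 2.** *Let Conditions 1–2 hold, and put $s=k(g^*)$. For $\alpha\in(0,1)$, take $\lambda_n=M_0\{\log(2p/\alpha)/n\}^{1/2}$ with a suitable $M_0=M_0(K)$. With probability at least $1-\alpha$,*
$$
\max_{1\le j\le p}\|\hat\mu_j-\mu_j\|_{BL}\lesssim B\left\{\frac{s\log(2p/\alpha)}{n}\right\}^{1/(4a)} .
$$
*If Condition 3 also holds and $n\ge M(B/\delta)^{4a}s\log(2p/\alpha)$, then $\hat S=S^*$ on the same event.*

Predictors that affect only censoring are thus discarded. The bound also covers signed average effects among the uncensored.

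The next result shows that neither the factor $\log p$ nor the dependence of the exponent on $K$ can be removed.

**Theorem 3.** *For every integer $r\ge1$ there is $c_r>0$ with the following property. Let $K=3r+7$, $0<\delta\le c_r$, $p\ge16$ and $X\sim N(0,I_p)$. Suppose that a procedure returns $S^*$ with probability at least $3/4$ for every $g^*\in\mathcal G_K$ that satisfies Condition 3 and has $k(g^*)=1$. Then*
$$
n\ge c_r\,\delta^{-r}\log p .
$$

## 4 Accommodating dense models with Gaussian predictors

Stage 1 searches over subsets of the predictors. For Gaussian designs this search can be avoided.

Let $X\sim N(0,\Sigma)$ with $\Sigma$ known. Put $\omega_j=\{(\Sigma^{-1})_{jj}\}^{-1/2}$ and $V_j=\omega_j(\Sigma^{-1}X)_j$. Then $V_j$ is standard normal and independent of $X_{-j}$, and $V_j=X_j$ when $\Sigma=I_p$. The remaining predictors can be regarded as additional generator noise, because the constants in Theorem 1 do not depend on the noise dimension.

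For an integer $R\ge2$, let $\mathcal N_R$ be the set of tree generators with one predictor, noise dimension $2^{K+2}$, and all coefficients in $R^{-2}\mathbb Z\cap[-2R,2R]$. It has at most $R^M$ elements.

**Algorithm 1.** For each $j=1,\dots,p$:

1. Minimize (2) over $\mathcal N_R$, with $V_j$ as the only predictor and noise draws of dimension $2^{K+2}$.
2. Compute the Stage 2 effect size of the minimizer, and divide it by $\omega_j$ to obtain $\hat\theta_j$.
3. Select $j$ if $\hat\theta_j>\delta/2$.

**Theorem 4.** *Let Conditions 1 and 4 hold and let $\delta,\alpha\in(0,1)$. There is $a'=a'(K)$ such that, if $R=\lceil(B/\delta)^{a'}\rceil$ and $n\ge R^2\log(2p/\alpha)$, then*
$$
\Pr\Big(\max_j|\hat\theta_j-\theta_j|<\delta/2\Big)\ge1-\alpha .
$$
*Under Condition 3, Algorithm 1 returns $S^*$ on this event. Given the values of the $V_j$, it uses at most $np\,(B/\delta)^M$ arithmetic operations and kernel evaluations.*

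Here censoring may depend on all $p$ predictors. The argument also has a consequence for uncensored data. Screening methods assume that important variables have a marginal signal (Fan and Lv, 2008; Li, Zhong and Zhu, 2012). For ReLU generators with independent Gaussian predictors, marginal dependence is automatic, however the predictors interact with each other and with the noise.

**Corollary 2.** *Let Conditions 1 and 4 hold, with no censoring. Then $X_j$ is important if and only if $T$ and $V_j$ are dependent. Moreover,*
$$
(\omega_j\theta_j)^{2a}\lesssim\int\operatorname{Var}\big[\mathbb E\{\varphi(t-T)\mid V_j\}\big]\,dt .
$$

## 5 Examples and limitations

**Effects that do not change the mean.** The time $T=(|X_1+Z|-|X_1-Z|)/2$ has $\mathbb E(T\mid X)=0$. It violates the mean signal condition of Wang, Huang and Ma (2024), but has $\theta_1>0$ in the absence of censoring.

**Effects confined to censored subjects.** With $C=0$, the times $Z/2$ and $\{Z+\min(Z_+,(X_1)_+)\}/2$ produce the same data. The full law of $T$ is therefore not identified, and Condition 3 cannot be replaced by a lower bound on $\mathbb E|\partial_jT|$.

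**Non-Gaussian designs.** For independent uniform predictors on $[0,1]$, the time $\operatorname{dist}(X_1+X_2,\mathbb Z)/2$ is independent of each single predictor. Theorem 2 applies, but the univariate method of Section 4 fails.

**Scope.** Identification comes from the piecewise affine form and the Gaussian noise. No guarantee is claimed for mechanisms outside model (1). We do not make $a(K)$ explicit, and the proof gives a value far above the linear lower bound of Theorem 3. Its true order remains open. We also claim no efficient algorithm for general designs.

## Appendix

### A.1 Conditions

Throughout, $B\ge2$.

**Condition 1.** Model (1) holds for some $m$ and some $g^*\in\mathcal G_K$.

**Condition 2.** For every $j$, $\mathbb E|X_j|\le B$, and $X_j$ has a conditional density given $X_{-j}$ that is bounded by $B$.

**Condition 3.** $\theta_j\ge\delta>0$ for every $j\in S^*$.

**Condition 4.** $X\sim N(0,\Sigma)$, where $\Sigma$ is known and has eigenvalues in $[1/B,1]$, and $\mathbb E|T|\le B$.

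Condition 2 allows dependent predictors and needs neither smoothness nor a lower bound on the density. Condition 4 implies Condition 2 and is used only in Section 4.

### A.2 Additional Supporting Lemmas

**Lemma 1.** *Let $q_1,\dots,q_N$ be distinct complex polynomials of degree exactly two that vanish at zero. For words $\sigma$ in $\{1,\dots,N\}$, define*
$$
I_\emptyset=1,\qquad I_{i\sigma}(\tau)=\int_0^\tau e^{q_i}I_\sigma .
$$
*If $r_1,\dots,r_{N'}$ are distinct polynomials that vanish at zero, then the functions $e^{r_k}I_\sigma$ are linearly independent over $\mathbb C$.*

*Proof.* We use two classical facts. Exponentials of distinct polynomials vanishing at zero are linearly independent over $\mathbb C[\tau]$. Also, by Liouville's theorem, $e^q$ has no elementary antiderivative when $\deg q=2$ (Rosenlicht, 1972).

Let $\Lambda$ be the additive group generated by the $q_i$ and $r_k$. Let $\mathbb K$ be the fraction field of $\bigoplus_{q\in\Lambda}\mathbb C[\tau]e^q$. It consists of elementary meromorphic functions and is closed under differentiation.

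We first show that the linear space
$$
W=\Big\{c\in\mathbb C^N:\ \textstyle\sum_ic_ie^{q_i}\text{ has an antiderivative in }\mathbb K\Big\}
$$
is zero. Choose $\tau_0$ such that the numbers $e^{q_i(\tau_0)}$ are distinct. The $\mathbb C[\tau]$-linear map $e^q\mapsto e^{q(\tau_0)}e^q$ extends to an automorphism of $\mathbb K$ that commutes with differentiation. Thus $W$ is invariant under a diagonal matrix with distinct entries. If $W\neq0$, it contains a coordinate vector, contradicting Liouville's theorem.

Next we show that the $I_\sigma$ are linearly independent over $\mathbb K$, by the argument of Deneufchâtel et al. (2011). Order words by length and then lexicographically. Suppose that $\sum f_\sigma I_\sigma=0$ is a nontrivial relation whose leading word $\sigma^*$ is as small as possible, normalized so that $f_{\sigma^*}=1$. Clearly $\sigma^*\ne\emptyset$. Differentiation gives
$$
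\sum_\sigma\Big(f_\sigma'+\sum_ie^{q_i}f_{i\sigma}\Big)I_\sigma=0 .
$$
Only words smaller than $\sigma^*$ appear here, so every coefficient vanishes. In particular, $f_\sigma$ is constant whenever $\sigma$ has the length of $\sigma^*$. Write $\sigma^*=i_0\sigma_0$. Then $-f_{\sigma_0}'=\sum_if_{i\sigma_0}e^{q_i}$ exhibits a nonzero element of $W$, a contradiction.

The lemma now follows from the linear independence of the $e^{r_k}$. ∎

A *chain of length $N$ and size $R$* on an open interval $J$ is a list of real functions $G_1,\dots,G_N$ with $|G_i|\le1$ and
$$
G_i'=\sum_{l<i}\beta_{il}'\,\varphi(\beta_{il})\,G_l, \tag{4}
$$
where the $\beta_{il}$ are affine and $|\beta_{il}|,|\beta'_{il}|\le R$ on $J$. Absent terms correspond to $\beta_{il}=0$, so a concatenation of chains is a chain.

**Lemma 2.** *Let $R\ge2$, and let $(G_i)$ be a chain of length $N$ and size $R$ on an interval $J$ of length at most $R$. For $i$ in a subset $\mathcal I$ of the indices, let $|\xi_i|\le1$, and let $\beta_i$ be affine with slope $c_i$ and $|\beta_i|,|c_i|\le R$ on $J$. Put*
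$$
F=\sum_{i\in\mathcal I}\xi_i\varphi(\beta_i)G_i,\qquad F_w=\sum_{i\in\mathcal I}w_i\xi_i\varphi(\beta_i)G_i .
$$
*Then, outside a subset of $J$ of measure at most $1/R$,*
$$
\sup_w|F_w|\le R^{-1}+R^{A}|F| .
$$
*Here $A$ depends only on $N$, and the supremum is over all $w$ with $|w_i|\le1$ and $|w_i-w_l|\le R|c_i^2-c_l^2|$.*

*Proof.* The constants $A_1,A_2,\dots$ depend only on $N$.

*Step 1. A polynomial identity.* Fix a point of $J$ and translate it to zero. The coefficients in (4) and in $F$ take the forms
$$
c_{il}\,u_{il}\exp(-b_{il}c_{il}\tau-c_{il}^2\tau^2/2),\qquad u_i\exp(-b_ic_i\tau-c_i^2\tau^2/2),
$$
where $b$ and $c$ are the intercept and slope of the affine function concerned. The restriction on $w$ gives numbers $\eta_{il}$ such that
$$
w_i-w_l-\eta_{il}(c_i^2-c_l^2)=0 . \tag{5}
$$
All the parameters $b,c,u,w,\eta$ and $G_i(0)$ have modulus at most $R$.

Now treat these parameters as independent complex variables. The triangular system (4) defines entire functions $G_i$, $F$ and $F_w$. Their derivatives at zero are fixed polynomials in the parameters.

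Suppose that (5) holds and that $F^{(k)}(0)=0$ for all $k$, so that $F\equiv0$. Terms of (4) with $c_{il}=0$ vanish, and all other terms have exponents of degree exactly two. By induction, each $G_i$ is a linear combination of iterated integrals as in Lemma 1. Group the indices $i\in\mathcal I$ according to the polynomial $-b_ic_i\tau-c_i^2\tau^2/2$. By Lemma 1, $\sum u_iG_i\equiv0$ within each group. By (5), $w_i$ is constant within each group. Hence $F_w(0)=0$.

By Hilbert's Nullstellensatz, a power of $F_w(0)$ is a finite combination, with polynomial coefficients, of the $F^{(k)}(0)$ and the left sides of (5). The identity depends only on $N$ and $\mathcal I$. Evaluating it at the actual parameters shows that, at every $\tau\in J$,
$$
\sup_w|F_w(\tau)|>R^{-1}\quad\Longrightarrow\quad\max_{k\le A_1}|F^{(k)}(\tau)|\ge R^{-A_2}. \tag{6}
$$

*Step 2. From derivatives to values.* By (4), the derivatives of $F$ up to order $A_1+1$ are bounded by $R^{A_3}$. Divide $J$ into at most $R^{A_4}$ intervals of length at most $R^{-A_2-A_3}/2$. Consider an interval that contains a point where the premise of (6) holds. For some $k\le A_1$, we have $|F^{(k)}|\ge R^{-A_2}/2$ throughout it.

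We use the one-dimensional sublevel set estimate (see Carbery, Christ and Wright, 1999). If $|f^{(k)}|\ge b$ on an interval and $k\ge1$, then $\{|f|\le\varepsilon\}$ has measure at most $(\varepsilon/b)^{1/k}$ times a constant depending on $k$. For $k=0$, this set is empty when $\varepsilon<b$.

Take $\varepsilon=R^{-A_5}$ with $A_5$ large. The set on which both $\sup_w|F_w|>R^{-1}$ and $|F|\le\varepsilon$ then has measure at most $1/R$. Where $|F|>\varepsilon$, we have $|F_w|\le N\le NR^{A_5}|F|$. ∎

Differential systems for Gaussian measures of polyhedra are known (see Koyama, 2016). We need a version whose bounds are uniform over all polyhedra, including nearly degenerate ones.

**Lemma 3.** *Let $P\subset\mathbb R\times\{z\in\mathbb R^d:|z|\le R\}$ be a polytope defined by $N$ inequalities. Let $G(\tau)$ be the standard Gaussian measure of the slice $P_\tau=\{z:(\tau,z)\in P\}$. Let $J$ be an open interval of length at least $\ell$ that contains the first coordinate of no vertex of $P$. Then, on $J$, $G$ belongs to a chain of length at most $2^N$ and size $\max(R,2R/\ell)$.*

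*Proof.* If $P$ has empty interior or misses $J\times\mathbb R^d$, then $G=0$ on $J$. Otherwise, consider the faces $Q$ of $P$, including $P$ itself, that meet $J\times\mathbb R^d$. There are at most $2^N$ of them.

Each such face projects onto an interval containing $J$, so every slice over $J$ meets its relative interior. Hence $Q\mapsto Q_\tau$ is a bijection onto the nonempty faces of $P_\tau$ that preserves inclusion and lowers dimension by one. The affine hull of $Q_\tau$ is $o_Q(\tau)+L_Q$, where $L_Q$ is a fixed linear subspace and $o_Q(\tau)\perp L_Q$ is affine in $\tau$.

Let $G_Q(\tau)$ be the standard Gaussian measure, within $L_Q$, of $Q_\tau-o_Q(\tau)$. It equals one when $L_Q=\{0\}$. For a facet $Q'$ of $Q$ in our collection, let $\nu\in L_Q$ be the outer unit normal of $Q_\tau$ along $Q'_\tau$. It does not depend on $\tau$, and
$$
o_{Q'}=o_Q+\beta_{QQ'}\,\nu
$$
for an affine function $\beta_{QQ'}$.

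The corresponding facet of $Q_\tau-o_Q$ moves with normal velocity $\beta'_{QQ'}$. The Gaussian density of $L_Q$ integrates over it to $\varphi(\beta_{QQ'})G_{Q'}$. Therefore
$$
G_Q'=\sum_{Q'}\beta'_{QQ'}\,\varphi(\beta_{QQ'})\,G_{Q'} .
$$
Ordering the faces by dimension gives (4), and $G=G_P$. Since $Q'_\tau$ is nonempty, $|\beta_{QQ'}|\le|o_{Q'}|\le R$ on $J$. This forces $|\beta'_{QQ'}|\le2R/\ell$. ∎

**Lemma 4.** *Let $\varepsilon_n=M_1\{\log(2p/\alpha)/n\}^{1/2}$, with $M_1=M_1(K)$ large enough. Consider networks or tree generators with a given noise dimension of at most $2^{K+2}$, and let $\hat\mu_j^g$ be the Stage 2 measure computed from $g$. With probability at least $1-\alpha$, for all $g$ and $j$,*
$$
|l(g)-\mathbb El(g)|\le\varepsilon_n\sqrt{k(g)},\qquad
\|\hat\mu_j^g-\mathbb E\mu_j^g(X)\|_{BL}\le\varepsilon_n\sqrt{k(g)} .
$$

*Proof.* Let $\mathcal C_k$ be the class of intersections of at most $2K+4$ open or closed halfspaces in $(x,y,\Delta,z,z')$ that together involve at most $k$ predictors. It picks out at most $p^k(N+1)^{Mk}$ subsets of $N$ points. Since $k\le p$, its VC dimension is $\lesssim k\log(2p)$.

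For a class of VC dimension $d$, the expected uniform deviation of empirical probabilities is at most a universal constant times $\sqrt{d/n}$ (Devroye and Lugosi, 2001). Apply the bounded differences inequality and a union bound over $k\le p$. With probability at least $1-\alpha$, the uniform deviation over $\mathcal C_k$ is $\lesssim\{k\log(2p/\alpha)/n\}^{1/2}$ for every $k$.

The kernel $\kappa(u)$ is a mixture of indicators $1\{|u|\le r\}$ with total weight less than one. After splitting by leaves, each term of (2) is a sum of at most $M$ mixtures of indicators from $\mathcal C_{k(g)}$. This proves the first bound. The second follows because $\partial_jg_T$ is constant on each leaf, and each leaf belongs to $\mathcal C_{k(g)}$. ∎

### A.3 Proof of Theorem 1

Fix $j$, a value of $x_{-j}$ and a number $R\ge2$. Write $v=x_j$. No constant below depends on $x_{-j}$.

*Step 1. Decompose by leaves.* Index the uncensored leaves of both generators by $k$. Put $\epsilon_k=1$ for leaves of $g$ and $\epsilon_k=-1$ for leaves of $\tilde g$. Leaf $k$ is a set $P_k$ of points $(v,z)$ defined by at most $K+1$ affine inequalities. On it, the event time is
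$$
u_kv+\langle b_k,z\rangle+e_k,\qquad |u_k|\le1,\quad|b_k|\le1 .
$$
Put $\sigma_k=(1+|b_k|^2)^{1/2}\in[1,\sqrt2]$ and $\beta_k=(t-u_kv-e_k)/\sigma_k$. Completing the square gives
$$
h_k(v,t):=\mathbb E\big[1\{(v,Z)\in P_k\}\,\varphi(t-u_kv-\langle b_k,Z\rangle-e_k)\big]=\sigma_k^{-1}\varphi(\beta_k)\,G_k(v,t),
$$
where
$$
G_k(v,t)=\Pr\Big\{\big(v,\ \beta_kb_k/\sigma_k+(I+b_kb_k^\top)^{-1/2}Z\big)\in P_k\Big\}.
$$
By rotation invariance, $G_k$ is the standard Gaussian measure of a polyhedron in $\mathbb R^{K+1}$. This polyhedron has at most $K+1$ inequalities, with fixed normals and right sides that are affine in $(v,t)$. Define
$$
F=\sum_k\epsilon_kh_k=h_g-h_{\tilde g},\qquad H=\sup_w\Big|\sum_k\epsilon_kw(u_k)h_k\Big|,
$$
where $w$ ranges over 1-Lipschitz functions with $|w|\le1$. Since $\int h_k\,dt=\Pr\{(v,Z)\in P_k\}$,
$$
\|\mu_j^g(x)-\mu_j^{\tilde g}(x)\|_{BL}\le\int H(v,t)\,dt\le2 . \tag{7}
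$$

*Step 2. Truncate.* Let $G_k^R$ be the measure of the same polyhedron intersected with $[-R,R]^{K+1}$. Put
$$
h_k^R=\sigma_k^{-1}\varphi(\beta_k)\,G_k^R\,1\{|\beta_k|\le R\},
$$
and define $F^R,H^R$ from the $h_k^R$. For every $v$,
$$
\int\big(|F-F^R|+|H-H^R|\big)\,dt\lesssim e^{-R^2/2}. \tag{8}
$$
Also $H^R\lesssim1$. For each $v$, both $F^R$ and $H^R$ vanish outside a set of values of $t$ of measure $\lesssim R$.

*Step 3. Choose a direction that separates the effects.* Along a line $t=y+\zeta v$, the function $\beta_k$ has slope $c_k(\zeta)=(\zeta-u_k)/\sigma_k$. For $\zeta\in[2,3]$, this lies in $[2^{-1/2},4]$.

The function $f_{kl}=c_k-c_l$ is affine in $\zeta$, and $|f_{kl}(u_k)|\ge|u_k-u_l|/\sqrt2$. If it is nonconstant with root $\zeta_{kl}$, then for $\zeta\in[2,3]$,
$$
|f_{kl}(\zeta)|\ge|f_{kl}(u_k)|\,\frac{|\zeta-\zeta_{kl}|}{|\zeta-\zeta_{kl}|+4}.
$$
The number of roots is bounded in terms of $K$, so we can fix $\zeta\in[2,3]$ at distance at least $1/M$ from all of them. Then
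$$
|u_k-u_l|\lesssim|c_k-c_l|\le|c_k^2-c_l^2|\qquad\text{for all }k,l. \tag{9}
$$

*Step 4. Work on one line.* Fix $y$ and consider the segment $t=y+\zeta v$, $|v|\le R$. On it, each $G_k^R$ is zero or the measure of the slices of a polytope as in Lemma 3. Indeed, after removing constant inequalities, replacing strict inequalities by weak ones changes $G_k^R$ at only finitely many $v$.

Cut the segment at the first coordinates of the vertices of these polytopes and at the points where some $\beta_k=\pm R$. This gives at most $M$ intervals. Discard those shorter than $R^{-3}$.

On each remaining interval, the set of $k$ with $|\beta_k|\le R$ is fixed. By Lemma 3, the corresponding $G_k^R$ belong to one chain of length at most $M$ and size $\lesssim R^4$. By (9), Lemma 2 applies with $\xi_k=\epsilon_k/\sigma_k$, $w_k=w(u_k)$, and a large fixed power of $R$ in place of $R$. Hence
$$
H^R\le R^{-3}+R^M|F^R| \tag{10}
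$$
on the segment, except for a set of $v$ of measure $\lesssim R^{-3}$.

*Step 5. Integrate.* The segment meets the support of $h_k^R$ only if $|y-e_k|\le6R$. The map $(v,y)\mapsto(v,y+\zeta v)$ preserves area. By Fubini's theorem, the part of the strip $|v|\le R$ on which (10) fails has area $\lesssim R^{-2}$.

Integrate (10) in $t$, then against the conditional density of $X_j$, and then over $X_{-j}$. Since that density is at most $B$,
$$
\mathbb E\Big[1\{|X_j|\le R\}\int H^Rdt\Big]\lesssim BR^{-2}+R^M\,\mathbb E\int|F^R|\,dt .
$$
By (8) and the Cauchy–Schwarz inequality on the support of $F^R$,
$$
\mathbb E\int|F^R|\,dt\lesssim R^{1/2}\rho+e^{-R^2/2},\qquad\rho=\rho(g,\tilde g).
$$
Combine these bounds with (7), (8) and $\Pr(|X_j|>R)\le B/R$. For some $a=a(K)\ge1$ and every $R\ge2$,
$$
\mathbb E\|\mu_j^g(X)-\mu_j^{\tilde g}(X)\|_{BL}\lesssim B/R+R^{a-1}\rho .
$$
If $0<\rho\le2^{-a}$, take $R=\rho^{-1/a}$. If $\rho=0$, let $R\to\infty$. If $\rho>2^{-a}$, use the trivial bound in (7). ∎

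### A.4 Proof of Corollary 1

Two networks with the same observed distribution have $\rho=0$, so Theorem 1 gives the first assertion.

Let $X_j$ be unimportant. For almost every $x_{-j}$, the law of $g_T^*(x,Z)$ is the same for conditionally almost all $x_j$. Fix such an $x_{-j}$ and a value $v_0$ of $x_j$ that gives this common law. Compare two uncensored generators with one predictor: $g_T^*$ with $x_{-j}$ fixed, and the same function with $x_j$ frozen at $v_0$.

Under the conditional distribution of $X_j$, they have $\rho=0$. This distribution satisfies Condition 2 with a finite constant for almost every $x_{-j}$. The second generator has effect zero, so by Theorem 1 the first has effect zero almost surely. The last assertion now follows from Condition 3. ∎

### A.5 Proof of Theorem 2

Take $\lambda_n=2\varepsilon_n$ and work on the event of Lemma 4. Represent $g^*$ with noise dimension $K+2$. The definition of $\hat g$ and (3) give
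$$
\rho(\hat g,g^*)^2+\varepsilon_n\sqrt{k(\hat g)}\le3\varepsilon_n\sqrt s+\varepsilon_n\le4\varepsilon_n\sqrt s .
$$
By Lemma 4 and Theorem 1, for all $j$,
$$
\|\hat\mu_j-\mu_j\|_{BL}\lesssim\varepsilon_n\sqrt s+B(\varepsilon_n\sqrt s)^{1/(2a)} .
$$
This is the stated bound when $\varepsilon_n\sqrt s\le1$, and the bound is trivial otherwise.

Finally, $|\hat\theta_j-\theta_j|\le\|\hat\mu_j-\mu_j\|_{BL}$, which is less than $\delta/2$ for the stated $n$. Corollary 1 and Condition 3 give $\hat S=S^*$. ∎

### A.6 Proof of Theorem 3

Constants in this proof depend on $r$.

*Step 1. A censoring rule that flattens the normal density.* The functions $\Phi',\dots,\Phi^{(r)}$ are linearly independent. Hence there are $b_1,\dots,b_r$ for which the matrix $(\Phi^{(k)}(b_i))_{k,i\le r}$ is invertible. For $\lambda\ge1$, choose $\xi_1,\dots,\xi_r$ so that
$$
w(z)=\tfrac12+\sum_{i=1}^r\xi_i\{\Phi(b_i+\lambda z)-\Phi(b_i)\}
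$$
agrees with $e^{z^2/2}/2$ to order $r$ at zero. The linear system gives $\xi_i=O(1/\lambda)$. Fix $\lambda$ with $\sum|\xi_i|\le1/4$. Then
$$
\varphi(z)w(z)=\varphi(0)/2+O(|z|^{r+1}). \tag{11}
$$
Using $\Phi(-u)=1-\Phi(u)$, write $w=\pi_0+\sum_i|\xi_i|\Phi(\ell_i)$, where $\ell_i(z)=\pm(b_i+\lambda z)$ and $\pi_0\in[1/4,1/2]$. Omit indices with $\xi_i=0$. Choose disjoint bounded open intervals $J_0,J_1,\dots$ with Gaussian measures $\pi_0,|\xi_1|,\dots$. The event
$$
\mathcal A=\{Z_2\in J_0\}\cup\bigcup_{i\ge1}\{Z_2\in J_i,\ Z_3<\ell_i(Z_1)\}
$$
satisfies $\Pr(\mathcal A\mid Z_1)=w(Z_1)$.

*Step 2. The models.* Let $\operatorname{clip}(u)=\max\{-1,\min(u,1)\}$, and let $\eta>0$ be small. In model $j$, set
$$
T=Z_1+\eta\operatorname{clip}(X_j),\qquad C=D\operatorname{clip}(Df),
$$
where $D$ is large. Here $f$ is built from the affine inequalities that define $\mathcal A\cap\{0<T<\eta\}$, using minima for intersections and maxima for unions. Thus this event equals $\{f>0\}$, and $f\neq0$ almost surely.

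A binary minimum or maximum costs one unit, and $f$ needs at most $3r+3$ of them. Each clip costs two units. The total is at most $3r+7$. Dividing both outputs by two gives a member of $\mathcal G_K$ with $k(g^*)=1$ and $S^*=\{j\}$. By (11), its effect size is
$$
\theta_j=(\eta/2)\Pr(\Delta=1,\ |X_j|<1)\ge\eta^2/25
$$
for small $\eta$ and large $D$. Take $\eta=5\sqrt\delta$.

*Step 3. Apply Fano's inequality.* Halving the outputs does not change the experiment, so we use the original scale. Let $P_j$ be the following law of $(X,Y,\Delta)$. Given $X=x$, uncensored times have subdensity $(\varphi w)(t-\eta\operatorname{clip}(x_j))$ on $(0,\eta)$. The remaining mass is at $(Y,\Delta)=(-D,0)$. As $D\to\infty$, the total variation distance between the sample law in model $j$ and $P_j^{\otimes n}$ tends to zero.

Define $P_0$ in the same way, with constant subdensity $\varphi(0)/2$. By (11),
$$
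\mathrm{KL}(P_j\|P_0)\le\chi^2(P_j\|P_0)=O(\eta^{2r+3}).
$$
Fano's inequality, with $D\to\infty$, gives
$$
\frac34\le\frac{O(n\eta^{2r+3})+\log2}{\log p}.
$$
For $p\ge16$, this implies $n\ge c_r\delta^{-r}\log p$. ∎

### A.7 Proof of Theorem 4

*Step 1. Absorb the other predictors into the noise.* We have $X_j=\mathbb E(X_j\mid X_{-j})+\omega_jV_j$, with $B^{-1/2}\le\omega_j\le1$. Hence $X=A_j(V_j,U)^\top$, where $(V_j,U)$ is standard normal, $A_jA_j^\top=\Sigma$, and the first column of $A_j$ is $\omega_j$ times the $j$th coordinate vector. Since $\|A_j\|\le1$, the function
$$
g^{(j)}(v;u,z)=g^*\big(A_j(v,u)^\top,z\big)
$$
belongs to $\mathcal G_K$. It has one predictor, generates the law of $(V_j,Y,\Delta)$, and has effect $\omega_j\partial_jT$. Represent it as a tree generator with noise dimension $2^{K+2}$, and call its standard normal input $W$.

*Step 2. Round the coefficients.* Scale each test so that its coefficient vector, including the intercept, has norm one. An identically zero test is replaced by the constant $-1$.

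A normalized test $f$ satisfies $\Pr\{|f(W)|\le\varepsilon\}\lesssim\varepsilon$. This is immediate if its linear part has norm at least $1/2$. Otherwise its intercept exceeds $3/4$ in modulus. Then $f(W)$ is either that constant or has a density on $[-1/4,1/4]$ bounded by an absolute constant.

Mark as censored every leaf whose intercept exceeds $2R$ in modulus. Round all remaining coefficients toward zero to multiples of $R^{-2}$. This gives $g^\circ\in\mathcal N_R$.

The event $\{|W|\le R,\ |T|\le R\}$ fails with probability $\lesssim B/R$. On this event no newly censored leaf is reached by the original tree, and rounding changes each affine function by $\lesssim1/R$. Outside an event of probability $\lesssim B/R$, the two generators therefore have the same indicator, and their uncensored times differ by $\lesssim1/R$. Jensen's inequality gives $\rho(g^\circ,g^{(j)})^2\lesssim B/R$.

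*Step 3. Conclude.* Apply Lemma 4 to each univariate problem, with failure probability $\alpha/p$. The assumption on $n$ gives $\varepsilon_n\lesssim1/R$. By (3), every minimizer $\hat g_j$ satisfies $\rho(\hat g_j,g^{(j)})^2\lesssim B/R$. Theorem 1, applied with a standard normal predictor, yields
$$
|\hat\theta_j-\theta_j|\lesssim B^{1/2}\big\{(B/R)^{1/(2a)}+1/R\big\}.
$$
Since $B/\delta\ge2$, this is less than $\delta/2$ when $a'$ is large enough in terms of $K$. Exact selection follows from Corollary 1.

There are $p$ problems. Each has at most $R^M$ candidates, and each evaluation of (2) takes $\lesssim n$ operations. ∎

### A.8 Proof of Corollary 2

Let $\tilde g$ be $g^{(j)}$ with its predictor replaced by a fresh noise coordinate. Then $\tilde g$ has effect zero and $h_{\tilde g}(t\mid v)=\mathbb E\varphi(t-T)$. Hence $\rho(g^{(j)},\tilde g)^2$ equals the integral in the statement, and Theorem 1 gives the inequality.

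If $T$ and $V_j$ are independent, the inequality gives $\theta_j=0$. Since $g_T^*$ is Lipschitz and $(X,Z)$ has a positive density, $g_T^*$ does not depend on $x_j$. Thus $X_j$ is unimportant.

Conversely, if $X_j$ is unimportant, Corollary 1 shows in the same way that $T$ is a function of $(X_{-j},Z)$. This pair is independent of $V_j$. ∎
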